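# Spontaneous Recall in the Hopfield Model: Monotone Amplification from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network stores $K$ random patterns in $N$ neurons, and it also has many stable states that are not stored patterns. Hopfield asked in 1982 where the network ends up when it starts from a random state. We answer this question when $K\to\infty$ and $N\ge K^4(\log K)^{50}$. With high probability, the zero-temperature asynchronous dynamics converges exactly to the stored pattern with the largest initial overlap, at time $(3/4+o(1))K/\log K+O(\log N)$. The proof treats the overlaps as selection frequencies, whose order is preserved while the leader's advantage grows. The growth can fail in arithmetically structured directions, and we show that the trajectory spends too little time near them to be affected. The spurious states therefore attract a vanishing fraction of starts, although at polynomial loads there are at least $K^{(1/2-o(1))K}$ of them.

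## 1. Introduction

We prove that a lightly loaded Hopfield network started from pure noise recalls a stored memory, and we identify which one. In the paper that introduced the model, Hopfield [12] asked for the statistics of the final state reached from an arbitrary start. In his simulations, with 30 neurons and 5 memories, about 85% of random starts ended in a memory. The spurious stable states were later found to be exponentially numerous in the number of memories [1], so one might expect them to capture almost every start as that number grows. We show that the opposite happens.

The mechanism comes from dictionary learning. Christie, Moscoso, Novikov, Papanicolaou and Tsogka [3] analyze Iterative Atom Refinement (IAR), which selects the samples most correlated with a direction and averages them. They follow how often each atom occurs in the selected set. A swapping argument preserves the order of these frequencies, an extreme-value gap at the random start is amplified, and a coupon-collector argument recovers all atoms. We carry this scheme over to associative memory.

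Here is the model. Let $\xi^1,\dots,\xi^K$ be independent and uniform in $\{\pm1\}^N$, and write $\xi_i=(\xi_i^1,\dots,\xi_i^K)$ for the bits stored at neuron $i$. A state $\sigma\in\{\pm1\}^N$ has overlap vector and local fields
$$
m(\sigma)=\frac1N\sum_{i}\sigma_i\xi_i,\qquad
h_i(\sigma)=\frac1N\sum_{j\ne i}\langle\xi_i,\xi_j\rangle\sigma_j=\langle\xi_i,m(\sigma)\rangle-\alpha\sigma_i,\qquad \alpha=\frac KN .
$$
At random times, each neuron takes the sign of its field. The network thus selects the neurons whose vectors $\xi_i$ correlate positively with $m$, and the overlaps record how often each pattern is active among them.

Our main result, Theorem 3.4, says that the pattern with the largest initial overlap wins, although all initial overlaps are $O(\sqrt{\log K/N})$. It follows that about $K\log K$ random restarts read out the entire memory. Both statements require $N\ge K^4(\log K)^{50}$. We do not settle the question at higher loads.

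Rigorous work on retrieval has concentrated on starts that already contain a signal. McEliece, Posner, Rodemich and Venkatesh [17], Newman [18], and Komlós and Paturi [15] establish stability and error correction near a stored pattern. These theorems allow far larger loads than ours, but they concern states with an overlap of order one. For fixed $K$, Coolen and Ruijgrok [4] describe the overlaps by a deterministic flow. We know of no earlier theorem that identifies the terminal state from a random start as $K\to\infty$.

A second line of work concerns the spurious states. Amit, Gutfreund and Sompolinsky [1] found the mixture states, and Gayrard [8] constructs large families of them rigorously for growing $K$. For the ferromagnet on a dense random graph, Gheissari, Newman and Stein [9] prove that zero-temperature dynamics from a random start avoids all local minima other than the ground states. That model has a single order parameter, whereas here $K$ overlaps compete.

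Section 2 defines the dynamics and states the full recall guarantee. Section 3 develops the monotonicity principle and states the convergence theorem. Section 4 explains the obstacle created by spurious states. Sections 5 and 6 contain the proofs, Section 7 concludes, and Appendix A counts spurious states.

## 2. The Hopfield dynamics

### 2.1. Recall of a single memory

We use the standard $\pm1$ form of Hopfield's asynchronous dynamics.

1. **Initialization.** Draw $\sigma(0)$ uniformly from $\{\pm1\}^N$, independently of the patterns.
2. **Selection.** In state $\sigma$, put $\chi_i(\sigma)=\operatorname{sign}h_i(\sigma)$, with $\chi_i(\sigma)=\sigma_i$ if $h_i(\sigma)=0$.
3. **Update.** Each neuron has an independent Poisson clock of rate one. When clock $i$ rings, replace $\sigma_i$ by $\chi_i(\sigma)$.
4. **Termination.** The run is absorbed when $\chi(\sigma)=\sigma$. It *recalls* pattern $\mu$ if it is absorbed at $\pm\xi^\mu$. Every other absorbing state is *spurious*.

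The drift of the overlap vector is $F(\sigma)-m(\sigma)$, where
$$
F(\sigma)=\frac1N\sum_i\chi_i(\sigma)\,\xi_i .
$$

**Assumptions and notation.** Throughout,
$$
L=\log K,\qquad N\ge K^4L^{50},\qquad \varepsilon=K^{-3/2}L^{-25}\ \ge\sqrt\alpha,\qquad \gamma=\sqrt{2/\pi},
$$
and $K$ is sufficiently large. The symbol $o(1)$ refers to $K\to\infty$ and is uniform in $N$. The letters $c,C$ denote positive absolute constants. Unmarked norms are Euclidean, and powers of vectors are taken coordinatewise.

### 2.2. Recall of all memories

**Theorem 2.1 (Full recall with random initialization).** *Fix $\eta>0$. Perform $R\ge(1+\eta)K\log K$ independent runs on the same network. With probability $1-o(1)$, every stored pattern is recalled by at least one run.*

We prove this in Section 3.4.

## 3. Monotonicity and convergence

### 3.1. Monotonicity principle

Let $\xi$ be uniform in $\{\pm1\}^K$. For $z\ne0$, the population version of $F$ is
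$$
T(z)=\mathbb E\,[\xi\operatorname{sign}\langle\xi,z\rangle].
$$
Define the *selection frequencies* $p_\mu=\mathbb P(\xi^\mu=1\mid\langle\xi,z\rangle>0)$. By symmetry,
$$
T_\mu(z)=2\,\mathbb P(\langle\xi,z\rangle>0)\,(2p_\mu-1).
$$
Suppose $z_\mu\ge z_\nu$. If a selected $\xi$ has $(\xi^\mu,\xi^\nu)=(-1,1)$, exchanging these two bits raises $\langle\xi,z\rangle$ by $2(z_\mu-z_\nu)\ge0$, so the new vector is also selected. Hence $p_\mu\ge p_\nu$ and $T_\mu(z)\ge T_\nu(z)$. This is the swapping argument of [3], and it is also a classical property of threshold functions.

Order preservation does not force amplification. If $K=3$ and $z_1,z_2,z_3>0$ satisfy the strict triangle inequalities, then $T(z)=(\frac12,\frac12,\frac12)$ and the leader's advantage is erased. The quantitative principle needs an arithmetic condition.

For $x\in\mathbb R^{K-1}$, let $D(x)=\operatorname{dist}(x,\pi\mathbb Z^{K-1})$. Call $\theta\in(L,K^3]$ a *resonance* of a unit vector $v$ if $D(\theta v)\le L$, and put
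$$
\rho(v)=\int_L^{K^3}\mathbf 1\{D(\theta v)\le L\}\,\frac{d\theta}{\theta}.
$$
This is a variant of the least common denominator of Rudelson and Vershynin [19].

**Lemma 3.1 (Amplification away from resonances).** *There are an absolute constant $Y\ge10$ and an event $\mathcal P$ of probability $1-o(1)$, determined by the patterns and invariant under their permutations and sign changes, with the following properties. On $\mathcal P$ we have $\|m(\xi^1)-e_1\|\le C\varepsilon$, and for every state $\sigma$:*

*(a) Let $z=b\,(y,v)$, where $b>0$, $0\le y\le Y$, $\|v\|=1$ and $\|v\|_\infty\le L^2/\sqrt K$. Put $r=(\|m(\sigma)-z\|+\alpha)/b$ and $q=\|v\|_4^4\le L^4/K$. Then*
$$
\|F(\sigma)-(\Theta,\;Av+Bv^3)\|\le CL\,(\varepsilon+r+\rho(v)),
$$
*where $\Theta,A,B$ are continuous scalar functions of $(y,v)$ satisfying*
$$
\begin{gathered}
A=\gamma e^{-y^2/2}+O(q),\qquad B=\frac\gamma3(1-y^2)e^{-y^2/2}+O(q),\\
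\Theta-yA=\gamma\int_0^yx^2e^{-x^2/2}\,dx+O(qy^3).
\end{gathered}\tag{3.1}
$$

*(b) If $m=m(\sigma)$ satisfies $m_1\ge2\alpha$ and $\|(m_2,\dots,m_K)\|\le\kappa m_1$ with $\kappa\le5/Y$, then $\|F(\sigma)-e_1\|\le\kappa/10+C\varepsilon$.*

For small $y$ we have $\Theta\approx Ay+By^3$ with $B>0$, so the same cubic acts on every coordinate. After a common rescaling, each overlap follows $dx/d\tau=x^3$, whose flow is
$$
U_\tau(x)=\frac{x}{\sqrt{1-2\tau x^2}} .
$$
This flow preserves order, and the coordinate of largest modulus blows up while the others are still finite.

### 3.2. Separation of the initial overlaps

The rescaled initial overlaps are close to a standard Gaussian vector $G\in\mathbb R^K$. Relabel its coordinates, changing one sign if necessary, so that $G_1=\max_\mu|G_\mu|$. Define
$$
\tau_*=\frac{1+L^{-2}}{2G_1^2},\qquad X(\tau)=\big(U_\tau(G_\mu)\big)_{\mu\ge2}.
$$
The time $\tau_*$ lies just beyond the blow-up of the leader.

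**Lemma 3.2 (Separation).** *There is a permutation-invariant event $\mathcal G$ of probability $1-o(1)$ on which*
$$
G_1^2=(2+o(1))L,\qquad \max_{\mu\ge2}G_\mu^2\le(1-2L^{-2})G_1^2,
$$
*and the following hold for all $\tau,\tau'\in[0,\tau_*]$ and $\omega,\omega'\in[0,K^3]$.*

*(a) $1-2\tau G_\mu^2\ge L^{-2}$ for $\mu\ge2$, $\ \|X(\tau)\|_\infty\le2L^{3/2}$, and $\|X(\tau)\|=(1+o(1))\sqrt K$.*

*(b) $1+D\big(\omega X(\tau)-\omega'X(\tau')\big)\ge c\sqrt K\,\min\{1,\ |\omega-\omega'|+\omega'|\tau-\tau'|\}$.*

Call a unit vector $v$ *regular* if $\|\lambda v-X(\tau)\|\le L^{-16}$ for some $\lambda>0$ and $\tau\in[0,\tau_*]$.

**Lemma 3.3 (Resonances are crossed quickly).** *On $\mathcal G$:*

*(a) If $v$ is regular, then $\lambda=(1+o(1))\sqrt K$, $\ \|v\|_\infty\le L^2/\sqrt K$, and $\rho(v)\le CL^{-13}/K$.*

*(b) Let $x(\tau)=X(\tau)+d(\tau)$ on an interval $I\subset[0,\tau_*]$. If $\|d\|\le L^{-16}$ on $I$ and $d$ has Lipschitz constant $O(\sqrt K L^{-12})$, then*
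$$
\int_I\rho\big(x(\tau)/\|x(\tau)\|\big)\,d\tau\le CL^{-23}K^{-3/2}.
$$

The three lemmas are proved in Section 6.

### 3.3. Single-memory convergence

**Theorem 3.4 (Recall from a random start).** *Under the assumptions of Section 2.1, the following holds with probability $1-o(1)$. A unique index $\mu_*$ maximizes $|m_\mu(\sigma(0))|$, and the run is absorbed at*
$$
\operatorname{sign}\big(m_{\mu_*}(\sigma(0))\big)\,\xi^{\mu_*}
$$
*at time*
$$
\Big(\frac34+o(1)\Big)\frac K{\log K}+O(\log N).
$$

**Remark 3.5.** By Markov's inequality, for all but an $o(1)$ fraction of pattern sets, the conditional probability of ending in a spurious state is $o(1)$. Since there is no upper bound on $N$, the theorem also covers the classical limit in which $N\to\infty$ first and $K\to\infty$ afterwards.

**Remark 3.6.** Put $g=\sqrt N\,m(\sigma(0))$. The proof in Section 5 shows that the run almost surely recalls the leader of $G$ on the intersection of four events: $\mathcal P$, $\mathcal G$, $\{\|g-G\|\le L^{-20}\}$, and an event $\mathcal N$ controlling the clocks. Given any patterns and initial state, $\mathcal N$ has probability $1-o(1)$.

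### 3.4. Full recall

We use Zhai's theorem [21]. If $Z_1,\dots,Z_N$ are i.i.d. and centered in $\mathbb R^n$ with $\|Z_i\|\le a$, then $N^{-1/2}\sum Z_i$ is within quadratic Wasserstein distance $5a\sqrt n\,(1+\log N)/\sqrt N$ of the centered Gaussian with the same covariance.

Take $R\le2KL$ runs and $Z_i=\xi_i\otimes(\sigma_i^{(1)}(0),\dots,\sigma_i^{(R)}(0))$. The covariance is the identity, and the distance is at most $5KR(1+\log N)/\sqrt N\le CL^{-23}$. Hence there are independent standard Gaussian vectors $G^{(j)}$, also independent of the clocks, such that
$$
\mathbb P\Big(\max_{j\le R}\|g^{(j)}-G^{(j)}\|\le L^{-20}\Big)=1-o(1).\tag{3.2}
$$

*Proof of Theorem 2.1.* We may assume $\eta\le1/2$ and $R\le2KL$. Call run $j$ good for $\mu$ if the leader of $G^{(j)}$ is $\mu$ and the events $\mathcal G$ and $\mathcal N$ hold for that run. The vectors $G^{(j)}$ are independent, $\mathcal G$ is permutation invariant, and the runs use independent clocks. So the probability that some $\mu$ has no good run is at most
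$$
K\Big(1-\frac{1-o(1)}K\Big)^R\le K^{-\eta+o(1)}.
$$
Intersect with $\mathcal P$ and the event in (3.2), and apply Remark 3.6. ∎

## 4. The spurious-state barrier

### 4.1. Motivation

Random starts probe what a network produces without a cue. They are also the first step of the unlearning procedure of Hopfield, Feinstein and Palmer [13], which weakens whichever state such a run finds. A recent study of zero-temperature dynamics [22] takes it as expected that a fully random start becomes locked in a spurious minimum. Theorem 3.4 shows that this expectation fails over a polynomial range of loads.

### 4.2. Limits of existing theory

Cubic amplification of a leading coordinate is familiar from independent component analysis [14]. Growth of coordinate ratios from a random start also underlies convergence proofs for orthogonal dictionary learning [2, 10]. In those problems, a sufficient lead excludes spurious attractors.

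No such statement is available here. By Appendix A, at polynomial loads most directions lie within angle $O(\log N/\sqrt K)$ of a spurious absorbing state. We must therefore control the particular trajectory. A pointwise bound on the resonances is not enough: integrating Lemma 3.3(a) along the run gives an error that is too large by a factor of about $\sqrt K$. Lemma 3.3(b) recovers this factor by using the motion of the trajectory.

### 4.3. The network as a refinement iteration

Apart from the self-coupling term and normalization, $m\mapsto F$ is an IAR step on the samples $\pm\xi_i$ in which half of the samples are selected. In [3] the selected fraction is $1/K$, and a typical initial lead produces a constant-factor advantage in one step. With half of the samples selected, the relative gain per unit time is only of order $\log K/K$. This explains the time scale in Theorem 3.4.

## 5. Proof of Theorem 3.4

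**Step 1: Removing the clock noise.** Write $m(t)=m(\sigma(t))$, and define $z$ by
$$
\frac{dz}{dt}=F(\sigma(t))-z,\qquad z(0)=m(0).
$$
Then $w=m-z$ satisfies $dw=-w\,dt+dM$ for a martingale $M$. Each coordinate of $M$ has jumps of size $2/N$, at total rate at most $N$. In particular, $\mathbb E\|M_t\|^2\le4\alpha t$ and $\|w(t)\|\le2\sup_{u\le t}\|M_u\|$.

Let $\mathcal N$ be the event that
$$
\|w(t)\|\le L\alpha^{3/8}(t+\sqrt\alpha)^{3/4}\quad(t\le1),\qquad \|w(t)\|\le L\sqrt\alpha\quad(t\le K^2).
$$
By Doob's inequality, the first bound fails on the range $2^j\le1+t/\sqrt\alpha\le2^{j+1}$ with probability at most $32\cdot2^{-j/2}L^{-2}$. These probabilities sum to $o(1)$.

For the second bound we use Bernstein's inequality [7]. A martingale starting at zero, with jumps at most $a$ and predictable variation at most $V$, exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2V+2ax))$. Thus, except with probability $CK^3e^{-cL^2}$, every coordinate of $M$ moves by at most $L/(10\sqrt N)$ on each unit interval up to time $K^2$. Summing these contributions with weights $e^{-j}$ gives $\|w\|\le L\sqrt\alpha$. So $\mathcal N$ has probability $1-o(1)$ for any patterns and initial state.

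Apply (3.2) with $R=1$, and work on the four events of Remark 3.6. The gap in Lemma 3.2 is much larger than $L^{-20}$, so $g$ and $G$ have the same leader, with the same sign. Permuting patterns and changing their signs does not alter the dynamics, so we take this leader to be coordinate $1$, with positive sign. The argument is now deterministic until the end of Step 5.

**Step 2: The reduced equations.** Write $z=b\,(y,v)$ with $\|v\|=1$, and introduce the time $s$ by $ds=dt/b$, $s(0)=0$. Put
$$
c_0=e^{-Y^2/2}/10,\qquad \beta(t)=c_0\min\{1,t+\sqrt\alpha\},\qquad t_0=K^{5/4}\sqrt\alpha .
$$
While $b\ge\beta$, the quantity $r=(\|w\|+\alpha)/b$ satisfies
$$
r\le CL\alpha^{3/8}(t+\sqrt\alpha)^{-1/4}\quad(t\le1),\qquad r\le CL\varepsilon\quad(1\le t\le K^2).\tag{5.1}
$$
Hence $r\le K^{-3/4}$ throughout, and $r\le K^{-17/16}$ for $t\ge t_0$.

Consider an initial time interval within $[0,K^2]$ on which $b\ge\beta$, $0\le y\le Y$, and $v$ is regular. Lemmas 3.1(a) and 3.3(a) give
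$$
\frac{dv}{ds}=B(v^3-qv)+e_v,\qquad \frac{dy}{ds}=\Theta-yA-Bqy+e_y,\tag{5.2}
$$
$$
\|e_v\|+|e_y|\le\mathcal E:=CL(\varepsilon+r+\rho(v))=O(LK^{-3/4}),
$$
and
$$
\frac{db}{dt}+b=\gamma e^{-y^2/2}+o(1)\in[3c_0,1].\tag{5.3}
$$
Since $b(0)=(1+o(1))\sqrt\alpha$, equation (5.3) yields $\frac32\beta\le b\le1$. So the condition $b\ge\beta$ cannot be the first to fail, and $t\le s$.

**Step 3: Amplification of the leader.** Define $\lambda$ and $\tau$ by
$$
\frac{d\lambda}{ds}=Bq\lambda,\quad\lambda(0)=\|(g_2,\dots,g_K)\|,\qquad \frac{d\tau}{ds}=\frac B{\lambda^2},\quad\tau(0)=0.
$$
Set $x=\lambda v$, $x_1=\lambda y$ and $d=x-X(\tau)$. Let $t_1$ be the first time at which one of the conditions
$$
b>\beta,\qquad t<K^2,\qquad \tau<\tau_*,\qquad \|d\|<L^{-16},\qquad 0<y<K^{-1/10}\tag{5.4}
$$
fails. All of them hold initially. We show that $y(t_1)=K^{-1/10}$.

Up to time $t_1$, the vector $v$ is regular, $\lambda^2=(1+o(1))K$, and $B=\gamma/3+o(1)$. Therefore
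$$
s=(3/\gamma+o(1))K\tau\le K,\tag{5.5}
$$
and the first two conditions in (5.4) persist. By (3.1) and (5.2),
$$
\frac{dx}{d\tau}=x^3+f,\qquad \frac{dx_1}{d\tau}=\big(1+O(K^{-1/5})\big)x_1^3+f_1,\qquad \|f\|+|f_1|\le\frac{\lambda^3\mathcal E}B .\tag{5.6}
$$

We bound the accumulated error. By (5.1) and (5.5),
$$
\int(\varepsilon+r)\,ds\le CL\varepsilon K+CL\alpha^{3/8}\int_0^1(t+\sqrt\alpha)^{-5/4}dt\le CL^{-24}K^{-1/2}.
$$
The period $t\le t_0$ has $s$-length at most $CL$. By Lemma 3.3(a), it contributes at most $1/K$ to $\int\rho\,ds$.

For $t\ge t_0$ we have $\mathcal E\le CL^{-12}/K$, so $\|f\|\le C\sqrt KL^{-12}$. Also $\|x^3-X^3\|\le CL^3\|d\|\le1$. Thus $d$, as a function of $\tau$, satisfies the hypotheses of Lemma 3.3(b). Since $ds/d\tau\le CK$, we obtain $\int\rho\,ds\le CL^{-23}K^{-1/2}$. Altogether,
$$
\int(\|f\|+|f_1|)\,d\tau\le\int\lambda\mathcal E\,ds\le CL^{-22}\le L^{-20}.\tag{5.7}
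$$

For $\mu\ge2$, the $\tau$-derivative of $|d_\mu|$ is at most $(3X_\mu^2+1)|d_\mu|+|f_\mu|$. By Lemma 3.2(a),
$$
\exp\int_0^\tau3X_\mu^2=(1-2\tau G_\mu^2)^{-3/2}\le L^3 .
$$
The inequalities of Gronwall and Minkowski now give
$$
\|d\|\le2L^3\Big(\|d(0)\|+\int\|f\|\,d\tau\Big)\le4L^{-17}.\tag{5.8}
$$

For the leader, (5.6) and (5.7) give $x_1\ge G_1-2L^{-20}\ge1$, so $y$ stays positive. Integrating the derivative of $x_1^{-2}$ gives
$$
x_1^{-2}=G_1^{-2}-2\tau+O(L^{-20}).\tag{5.9}
$$
Hence $2\tau\le G_1^{-2}+O(L^{-20})<2\tau_*$.

The only condition in (5.4) that can fail is therefore $y<K^{-1/10}$. Write $\lambda_1,\tau_1,s_1$ for the values at time $t_1$. There $x_1=(1+o(1))K^{2/5}$, and (5.9) gives
$$
\tau_1=\frac{1+o(1)}{4L}.\tag{5.10}
$$

**Step 4: The leader becomes dominant.** Continue from $t_1$ for as long as
$$
b>\beta,\qquad t<K^2,\qquad \tfrac12K^{-1/10}<y<Y,\qquad \|\lambda_1v-X(\tau_1)\|<L^{-16}.
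$$
The vector $v$ is regular, so Step 2 applies. Since $q=o(y^2)$ and $\mathcal E=o(y^3)$, equations (3.1) and (5.2) give $dy/ds\ge cy^3$. This period therefore has $s$-length at most $CK^{1/5}$.

During it, $\|dv/ds\|\le C\|v\|_\infty^2+\mathcal E\le CLK^{-3/4}$. So $\lambda_1v$ moves by at most $CLK^{-1/20}$, and by (5.8) the last condition persists. It follows that $y=Y$ at some time $t_2\le t_1+CK^{1/5}$.

**Step 5: Exact capture.** From now on let $\kappa=\|(z_2,\dots,z_K)\|/z_1$ and $r=(\|w\|+\alpha)/z_1$. At time $t_2$ we have $\kappa=1/Y$ and $z_1>\beta$.

While $z_1>\beta$, $\kappa<2/Y$ and $t<K^2$, the bounds (5.1) hold. Lemma 3.1(b) then applies with $2(\kappa+r)$ in place of $\kappa$, and gives
$$
\|F-e_1\|\le(\kappa+r)/5+C\varepsilon\le0.1 .
$$
Consequently
$$
\frac{dz_1}{dt}\ge0.9-z_1,\qquad z_1\frac{d\kappa}{dt}\le-\frac\kappa2+r+C\varepsilon .
$$
These inequalities preserve $z_1>\beta$ and $\kappa\le1/Y$.

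For $t\ge1$ we have $r+C\varepsilon\le K^{-3/2}$, and $z_1\le1$ always. Hence $\kappa\le4K^{-3/2}$ from time $t_2+1+6L$ on, and then $F_1\ge1-2K^{-3/2}$. After a further time $2L$,
$$
m_1\ge1-4K^{-3/2}\ge1-\frac1{4K}.
$$

Any state with $m_1\ge1-1/(4K)$ differs from $\xi^1$ in at most $N/(8K)$ places. For such a state, $\|m-e_1\|_1\le\frac14+C\sqrt K\varepsilon<\frac12$, so $\xi_i^1h_i>0$ for every $i$. Every later update therefore sets $\sigma_i=\xi_i^1$, and the run is almost surely absorbed at $\xi^1$. With probability at least $1-1/N$, all clocks ring within time $2\log N$ of the first visit to such a state.

**Step 6: The time.** On $[0,t_1]$, equation (5.3) reads $d\log b=(\gamma+o(1))\,ds-dt$. Using (5.5) and (5.10),
$$
t_1=(\gamma+o(1))s_1-\log\frac{b(t_1)}{b(0)}=\Big(\frac34+o(1)\Big)\frac KL+O(\log N).
$$
Steps 4 and 5 add $O(K^{1/5}+\log N)$. ∎

## 6. Proofs of the amplification and separation lemmas

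### 6.1. Proof of Lemma 3.1

**Step 1: Uniform estimates for the patterns.** Let $\mathcal P$ be the event that the following three statements hold.

- **(P1)** For every intersection $H$ of two open or closed half-spaces, $|N^{-1}\#\{i:\xi_i\in H\}-\mathbb P(\xi\in H)|\le C\varepsilon$.
- **(P2)** If $|f_i|\le1$ and at most $aN$ of the $f_i$ are nonzero, where $0<a\le1$, then $\|N^{-1}\sum f_i\xi_i\|\le Ca\sqrt{\log(e/a)}+C\varepsilon$.
- **(P3)** $\|m(\xi^\mu)-e_\mu\|\le C\varepsilon$ for every $\mu$.

For a class of VC dimension $V$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{V/N}$ [20, Theorem 8.3.23]. Here $V=O(K)$, so the bounded-differences inequality gives (P1) with probability $1-e^{-K}$.

By Hoeffding's inequality and a $\frac12$-net of the sphere, a sum of $n$ independent uniform sign vectors in $\mathbb R^K$ has norm above $x$ with probability at most $5^Ke^{-x^2/(8n)}$. Taking $n=N$ gives (P3). For (P2), convexity reduces to $f_i\in\{0,\pm1\}$. There are at most $(2eN/n)^n$ such vectors with $n$ nonzero entries. Take $x^2=Cn(K+n\log(2eN/n))$ and sum over $n$. Thus $\mathbb P(\mathcal P)=1-o(1)$.

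On $\mathcal P$, for every $z$ and every nondecreasing $\psi:\mathbb R\to[-1,1]$,
$$
\Big\|\frac1N\sum_i\psi(\langle\xi_i,z\rangle)\xi_i-\mathbb E\,\psi(\langle\xi,z\rangle)\xi\Big\|\le C\sqrt L\,\varepsilon.\tag{6.1}
$$
To see this, pair with a unit vector $u$ and clip $\langle\xi,u\rangle$ at $\pm5\sqrt L$. The clipped product is a signed mixture, of total mass $O(\sqrt L)$, of indicators covered by (P1). By Hoeffding's inequality and (P1), clipping affects at most $C\varepsilon N$ neurons, whose contribution is bounded by (P2). Its effect on the expectation is at most $2K^{-12}$.

**Step 2: Smoothing the threshold.** Put $S=\langle\xi,(y,v)\rangle$ and $S_i=\langle\xi_i,(y,v)\rangle$, and define
$$
\varphi(\theta)=\prod_{\nu}\cos(\theta v_\nu),\qquad J_\mu(\theta)=\sin(\theta v_\mu)\prod_{\nu\ne\mu}\cos(\theta v_\nu).
$$
Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we have, with $D=D(\theta v)$,
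$$
|\varphi(\theta)|\le e^{-D^2/2},\qquad\|J(\theta)\|\le4De^{-D^2/2}.\tag{6.2}
$$
For $\theta\le L$ we have $D=\theta$. At nonresonant $\theta\in(L,K^3]$, both bounds are smaller than any power of $1/K$.

Let $\delta=\varepsilon+6\sqrt L\,r$. Esseen's inequality [6] states that $\mathbb P(|S|\le\delta)\le C\delta\int_0^{1/\delta}|\mathbb Ee^{i\theta S}|\,d\theta$. Since $\delta\le1/\theta$ on this range, it gives
$$
\mathbb P(|S|\le\delta)\le C(\delta+\rho(v)).
$$
By (P1), all but a fraction $C(\delta+\rho(v))$ of the neurons therefore satisfy both $|S_i|>\delta$ and $|\langle\xi_i,m(\sigma)-z\rangle|\le5\sqrt L\,\|m(\sigma)-z\|$. For these neurons $\chi_i=\operatorname{sign}S_i$.

Let $\Phi$ be the standard normal distribution function, and set
$$
\psi(x)=2\Phi(K^2x)-1=\frac2\pi\int_0^\infty e^{-\theta^2/(2K^4)}\sin(\theta x)\,\frac{d\theta}\theta .
$$
Then $|\psi(x)-\operatorname{sign}x|\le K^{-10}$ for $|x|\ge\varepsilon$. Applying (P2) to the exceptional neurons and then (6.1), we obtain
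$$
\|F(\sigma)-\mathbb E\,\psi(S)\xi\|\le CL(\varepsilon+r+\rho(v)).
$$

**Step 3: The expansion.** By independence of the coordinates of $\xi$,
$$
\mathbb E\,\psi(S)\xi=\frac2\pi\int_0^\infty e^{-\theta^2/(2K^4)}\big(\sin(\theta y)\varphi(\theta),\ \cos(\theta y)J(\theta)\big)\frac{d\theta}\theta .
$$
By (6.2), the range $\theta>L$ contributes $O(\rho(v)+\varepsilon)$. On $[0,L]$, dropping the factor $e^{-\theta^2/(2K^4)}$ costs $O(K^{-4})$, and
$$
J_\mu=\varphi\tan(\theta v_\mu)=\varphi\,\big(\theta v_\mu+\theta^3v_\mu^3/3+O(\theta^5|v_\mu|^5)\big).
$$
Since $\|v^5\|\le L^8/K^2\le\varepsilon$, the approximation in (a) holds with
$$
\Theta=\frac2\pi\int_0^L\frac{\sin\theta y}\theta\,\varphi\,d\theta,\quad
A=\frac2\pi\int_0^L\cos(\theta y)\,\varphi\,d\theta,\quad
B=\frac2{3\pi}\int_0^L\theta^2\cos(\theta y)\,\varphi\,d\theta .
$$
On this range $\varphi=e^{-\theta^2/2}(1+O(\theta^4q))$. Evaluating the Gaussian integrals gives (3.1). Their tails are absorbed because $q\ge1/K$, and the error for $\Theta-yA$ uses $|\sin x-x\cos x|\le|x|^3/3$.

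**Step 4: Part (b).** If $\chi_i\ne\xi_i^1$, then $|\sum_{\mu\ge2}\xi_i^\mu m_\mu|\ge m_1/2$. This is impossible when $\kappa<1/(2\sqrt K)$, and (P3) then gives the claim.

Otherwise, Hoeffding's inequality and (P1) bound the fraction of such neurons by $2e^{-1/(8\kappa^2)}+C\varepsilon$. By (P2) and (P3),
$$
\|F(\sigma)-e_1\|\le Ce^{-1/(16\kappa^2)}+C\sqrt\varepsilon,
$$
with $C$ independent of $Y$. Choose $Y$ so that the first term is at most $\kappa/20$ whenever $\kappa\le5/Y$. The second term is $O(K^{-3/4})=o(\kappa)$. ∎

### 6.2. Proof of Lemma 3.2

**Step 1: The leading gap.** After centering by $(1+o(1))L$, the points $G_\mu^2/2$ converge to a Poisson process of intensity $e^{-x}dx$ [16]. So $G_1^2=(2+o(1))L$ with high probability, and the gap between the two largest points converges in law to an $\operatorname{Exp}(1)$ variable. We only need this gap to exceed $G_1^2/L^2$, which tends to zero.

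It follows that $1-2\tau G_\mu^2\ge1-(1+L^{-2})(1-2L^{-2})\ge L^{-2}$, and so $|X_\mu|\le L|G_\mu|\le2L^{3/2}$. With probability $1-o(1)$,
$$
\sum_{\mu\ge2}G_\mu^2=(1+o(1))K,\qquad\sum_\mu G_\mu^2\,\mathbf 1\{G_\mu^2>\sqrt L\}\le K/L^3 .
$$
Since $\tau_*\le1/L$, we have $X_\mu=(1+o(1))G_\mu$ whenever $G_\mu^2\le\sqrt L$. This proves (a).

**Step 2: Distance from the lattice.** For $\tau,\tau'\in[0,1/L]$ and real $a_1,a_2$, define on $[1,2]$
$$
f=a_1U_\tau+a_2\int_0^1U^3_{\tau'+u(\tau-\tau')}\,du,\qquad\Delta=|a_1|+|a_2| .
$$
The choice $a_1=\omega-\omega'$, $a_2=\omega'(\tau-\tau')$ gives $f=\omega U_\tau-\omega'U_{\tau'}$. Part (b) is trivial if $\Delta<1/K$, so assume $1/K\le\Delta\le2K^3$.

We have $f'(x)=a_1+3a_2x^2+O(\Delta/L)$ and $|f''|\le C\Delta$. One of $|f'(1)|$ and $|f'(2)|$ is at least $c\Delta$. So $|f'|$ is comparable to $\Delta$ on a subinterval of length $c$. Within that subinterval, the set where $\operatorname{dist}(f,\pi\mathbb Z)\le\zeta$ has length at most $C(1+\Delta)\zeta/\Delta$.

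Take $\zeta=c'\min\{1,\Delta\}$ with $c'$ small. A standard Gaussian then has probability at least $c$ of falling at a point of $[1,2]$ where $\operatorname{dist}(f,\pi\mathbb Z)>\zeta$. By Chernoff's bound, at least $cK$ coordinates of $G$ do so, except with probability $e^{-cK}$. None of them is the leader.

Finally, $f$ is $O(K^3)$-Lipschitz in $(a_1,a_2,\tau,\tau')$. A union bound over a grid of mesh $K^{-10}$ makes the statement uniform in the parameters, with $\zeta/2$ in place of $\zeta$. This proves (b). ∎

### 6.3. Proof of Lemma 3.3

The bounds on $\lambda$ and $\|v\|_\infty$ follow from Lemma 3.2(a). Write $x=\lambda v$ and $\omega=\theta/\lambda$, so that $d\theta/\theta=d\omega/\omega$. Put $\Omega=\sqrt KL^{15}$.

**Step 1: Nearby resonances form a small cluster.** Let $x=X(\tau)+d$ and $x'=X(\tau')+d'$, where $\|d\|\le L^{-16}$ and $\|d-d'\|\le C\sqrt KL^{-12}|\tau-\tau'|$. Suppose that $\omega,\omega'\in[0,K^3]$ satisfy
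$$
D(\omega x)\le L,\qquad D(\omega'x')\le L,\qquad|\omega-\omega'|\le\Omega,\qquad\omega'|\tau-\tau'|\le2L^{11}.
$$
We claim that
$$
\Delta:=|\omega-\omega'|+\omega'|\tau-\tau'|\le CL/\sqrt K.\tag{6.3}
$$
The function $D$ is even and subadditive, and $\omega d-\omega'd'=(\omega-\omega')d+\omega'(d-d')$. Lemma 3.2(b) therefore gives
$$
c\sqrt K\min\{1,\Delta\}\le3L+L^{-16}|\omega-\omega'|+C\sqrt KL^{-12}\,\omega'|\tau-\tau'| .
$$
The right side is $o(\sqrt K)$, so $\Delta<1$. It is also at most $3L+o(\sqrt K)\Delta$, which proves (6.3).

**Step 2: Part (a).** Take $x'=x$, $\tau'=\tau$ and $\omega'=0$. A resonance with $\omega\le\Omega$ would have $\theta=\lambda\omega\le CL$. But then $D(\theta v)=\theta>L$, a contradiction. So every resonance has $\omega>\Omega$.

By (6.3) with $\tau'=\tau$, the resonant $\omega$ in $[j\Omega,(j+1)\Omega]$ have measure at most $CL/\sqrt K$. Hence
$$
\rho(v)\le\sum_{1\le j\le K^3}\frac{CL}{\sqrt K\,j\Omega}\le\frac{CL^{-13}}K .
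$$

**Step 3: Part (b).** Fix $W=2^j\Omega\le K^3$ with $j\ge0$. Divide $[W,2W]\times I$ into rectangles of $\omega$-length $\Omega$ and $\tau$-length at most $L^{11}/W$. Since $|I|\le1/L$, at most $W^2/(\Omega L^{11})$ rectangles are needed.

By (6.3), the resonant pairs in one rectangle have $\omega$-extent at most $CL/\sqrt K$ and $\tau$-extent at most $CL/(\sqrt KW)$. Their measure for $d\omega\,d\tau/\omega$ is at most $CL^2/(KW^2)$. Each $W$ therefore contributes at most
$$
\frac{CL^{-9}}{K\Omega}=CL^{-24}K^{-3/2}.
$$
There are $O(L)$ values of $W$. ∎

## 7. Conclusions

For loads up to $N^{1/4}$, apart from logarithmic factors, a large Hopfield memory turns a random state into the stored pattern closest to it, up to sign. The overlaps follow a common order-preserving scalar flow, which carries the initial extreme-value gap to complete recall. Spurious states lie close to most directions, yet the trajectory avoids them.

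The exponent $1/4$ enters because we bound the sampling error, of size $\sqrt{K/N}$, uniformly over all states. If this error were spread evenly over the coordinates, it would compete with the cubic drift only near $K=N^{1/3}$. This suggests that $N^{1/3}$ is the true threshold, but that is only a heuristic. We have proved neither recall beyond $N^{1/4}$ nor failure at any higher load. The parallel update also remains open, since Lemma 3.3(b) uses continuous time.

## Appendix A. Spurious states near typical directions

**Theorem A.1.** *Assume in addition that $K\ge\ell^3$, where $\ell=\log N$. Let $G$ be a standard Gaussian vector independent of the patterns. With probability $1-o(1)$, there is an absorbing state $\sigma$ such that $\|m(\sigma)\|_\infty\le C\sqrt{L/K}$ and the angle between $m(\sigma)$ and $G$ is at most $C\ell/\sqrt K$. Consequently, with probability $1-o(1)$, there are at least $\frac12(c\sqrt K/\ell)^{K-1}$ spurious states.*

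*Proof.* Put $Q=\sqrt K/\ell\ge K^{1/6}$. Round $QG$ to $n\in\mathbb Z^K$, changing $n_1$ by one if needed to make $\sum n_\mu$ odd. Let $u=n/\|n\|$. With probability $1-o(1)$,
$$
\|n\|=(1+o(1))K/\ell,\qquad\|n\|_\infty\le2Q\sqrt L,\qquad\|u^3\|\le C/K,
$$
and the angle between $u$ and $G$ is at most $C/Q$.

For an odd integer $S$, we have $\operatorname{sign}S=\frac2\pi\int_0^{\pi/2}\frac{\sin\theta S}{\sin\theta}\,d\theta$. Define $D$, $\varphi$ and $J$ as before, now in $\mathbb R^K$ and with $n$ in place of $v$. Then
$$
T(n)=\frac2\pi\int_0^{\pi/2}\frac{J(\theta)}{\sin\theta}\,d\theta .
$$

We claim that, with probability $1-o(1)$, $D(\theta n)\ge L$ on $[L/\|n\|,\pi/2]$. For $\theta\le\pi/(4Q\sqrt L)$ this holds because $D(\theta n)=\theta\|n\|$. For larger $\theta$, choose an integer $1\le j\le Q$ with $c/\sqrt L\le j\theta\le\pi/2$. For every integer $a$, one of $\theta a$ and $\theta(a+j)$ lies at distance at least $j\theta/2$ from $\pi\mathbb Z$. Each $n_\mu$ with $\mu\ge2$ takes every integer value in $[0,2Q]$ with probability at least $c/Q$. So $\operatorname{dist}(\theta n_\mu,\pi\mathbb Z)\ge c/\sqrt L$ with probability at least $c$. Chernoff's bound and a grid in $\theta$ give $D(\theta n)\ge c\sqrt{K/L}\ge L$.

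By (6.2), only $\theta\le L/\|n\|$ contributes appreciably to $T(n)$. There $J_\mu=\varphi\tan(\theta n_\mu)$, and $|\tan x-x|\le|x|^3$ for small $x$. Hence
$$
T(n)=A'u+e,\qquad A'=\gamma+o(1),\qquad\|e\|\le C/K .
$$

Set $\sigma_i=\operatorname{sign}\langle\xi_i,n\rangle$. By (6.1), $\|m(\sigma)-T(n)\|\le C\sqrt L\,\varepsilon$, which gives the bounds on the angle and on $\|m(\sigma)\|_\infty$. The vector $e$ is independent of the patterns, so $\max_i|\langle\xi_i,e\rangle|\le C\sqrt\ell/K$ with probability $1-o(1)$. Since $|\langle\xi_i,n\rangle|\ge1$,
$$
\sigma_ih_i(\sigma)\ge\frac{A'}{\|n\|}-\frac{C\sqrt\ell}K-C\sqrt{KL}\,\varepsilon-\alpha>0\qquad\text{for all }i .
$$
Thus $\sigma$ is absorbing. It is spurious because all its overlaps are small.

By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the caps of angular radius $C\ell/\sqrt K$ around the directions of spurious states cover half of the sphere. Each cap has normalized measure at most $(C\ell/\sqrt K)^{K-1}$, which gives the count. ∎
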